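\documentclass[onecolumn,draftclsnofoot,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Unlabelled Sensing with Priors from Nearly $d+k$ Measurements: Algorithm and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a vector in $\R^d$ from $N=m+p$ Gaussian measurements with noise level $\sigma$, when $m$ correspondences are known and at most $k$ of the other $p$ measurements are permuted. The guarantee of Sresth, Rajwade and Mulleti requires $p-d\gtrsim k\log(p/k)$. For $k=o(N)$ and $k\le d$, we give a polynomial-time estimator that requires only $m+p-d\ge(1+\gamma)k$, for any fixed $\gamma>0$, once $d$ and $N-d$ are much larger than $\log^2N$. Its $\ell_2$ error is at most $(1+o(1))\sigma\sqrt{d/(m+p-d-k)}$. This is the exact minimax error, including the constant, when $N-d\gg d^{1/3}$. For $k\gg d^{1/3}$ the threshold $N=d+k$ is sharp. We also show that no such guarantee can hold for arbitrary sparse outliers.
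\end{abstract}

\section{Introduction}
Least squares recovers a vector from noisy linear measurements when each measurement is paired with the row of the sensing matrix that produced it. Unlabelled sensing is the problem in which some of these pairings are wrong. It occurs in record linkage and point matching, where most pairs are usually right and a few can be verified by hand. We ask how many measurements $k$ wrong pairs cost.

Without noise, $N\ge2d$ random measurements identify every $d$-dimensional vector under any permutation \cite{uhv}. For a fixed vector, lattice reduction succeeds with $N=d+1$, but it is very sensitive to noise \cite{hss}. For permutations that move at most $k$ entries, Ota and Imaizumi \cite{oi} prove identifiability from $N\ge d+2k$ measurements when the noise realization is given. The local search of Mazumder and Wang \cite{mw} tolerates noise, and its analysis requires $N/\log N\gtrsim dk^2$.

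Slawski and Ben-David \cite{sbd} treat the mismatches as sparse outliers and estimate them with an $\ell_1$ penalty, which amounts to Huber regression. For arbitrary outliers and $N$ at least a large multiple of $d$, the error of Huber regression was later shown to be of order $\sigma(\sqrt{d/N}+k/N)$ \cite{dt,chinot}. Donoho and Montanari \cite{dm} describe how its variance breaks down for smaller $N/d$. The work closest to ours is by Sresth, Rajwade and Mulleti \cite{srm}, who add $m$ known correspondences to the estimator of \cite{sbd}. Their theorem needs the $p=N-m$ unverified measurements alone to satisfy $p-d\gtrsim k\log(p/k)$.

In this paper we replace that requirement by $m+p-d\ge(1+o(1))k$ and determine the minimax error with its constant. The gain comes from a property that arbitrary outliers lack: a typical mismatch is as large as the signal. A ridge estimate with small \emph{relative} error therefore exposes almost all mismatches, even if the sensing matrix is nearly square. We delete these and apply the estimator of \cite{srm} to the rest.

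Estimating most of a support before running $\ell_1$ minimization is an idea from compressed sensing \cite{vl,kxah}. In particular, \cite{kxah} also uses the fact that few nonzero entries are small. Our contributions are the ridge screening guarantee, the resulting error bound, and the matching lower bound.

Section II gives the model and the estimator. Section III states the guarantees, and Section IV concludes. The proofs are in the Appendix.

\section{Problem Formulation}
We observe $A\in\R^{N\times d}$ and
\begin{equation}\label{model}
y=P_0Ax_0+\epsilon,
\end{equation}
where $x_0\in\R^d$ and the permutation matrix $P_0$ are fixed and unknown. In particular, they do not depend on $A$ or $\epsilon$. The assumptions are as follows.
\begin{enumerate}
\item[(A1)] $A$ has i.i.d. $\mathcal N(0,1)$ entries.
\item[(A2)] $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $\sigma$ is known.
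\item[(A3)] $P_0$ fixes the first $m\ge0$ indices.
\item[(A4)] $P_0$ moves at most $k\le p$ of the last $p=N-m$ indices.
\end{enumerate}
This is the model of \cite{srm} without the restrictions $m<d$ and $p>d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and subscripts by sets select rows. Put
\[
r=N-d,\qquad n=N-d-k.
\]
If $S$ is the set of moved indices, then $y=Ax_0+z_0+\epsilon$, where $z_0=(P_0-I)Ax_0$ is supported on $S$.

For a set of rows $K\supseteq\{1,\dots,m\}$, consider the convex program
\begin{equation}\label{opt}
\min_{x\in\R^d,\ z\in\R^K}\ \|y_K-A_Kx-z\|^2+\lambda\|z\|_1
\quad\text{subject to } z_1=\dots=z_m=0 .
\end{equation}
Ties are broken by taking the $z$ of least Euclidean norm. When $\sigma=0$, we instead minimize $\|z\|_1$ under the additional constraint $y_K=A_Kx+z$.

The estimator of \cite{srm} is \eqref{opt} with all rows kept. If $k\le c_1(p-d)/\log(p/k)$, their Theorem 1 bounds its error by a quantity that is at least a constant multiple of
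\begin{equation}\label{old}
\frac{\sigma\sqrt d}{\sqrt N-\sqrt d}+\frac{\sigma\,p^{3/2}\sqrt{k\log p}}{(p-d)(\sqrt N-\sqrt d)^2}.
\end{equation}

Our estimator chooses $K$ from the data. It has one parameter $j\in[1,N]$, from which we define
\[
\delta=(j/N)^{1/6},\qquad L=\log(eN/j),\qquad \ell=jL^2 .
\]
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute $\hat s=\|y\|/\sqrt N$. If $\hat s\le\sigma/\delta^2$, return $\hat x=A^\dagger y$.
\item Otherwise take $\mu=\delta^4N$ and compute the rescaled ridge residual
\begin{equation}\label{ridge}
\psi=\frac{N}{\tr M}\,My,\qquad M=\mu(AA^T+\mu I)^{-1}.
\end{equation}
Let $D=\{i>m:|\psi_i|>\hat s\delta L\}$ and let $K$ be its complement.
\item Return the solution $\hat x$ of \eqref{opt} with $\lambda=8\sigma\sqrt{2L(|K|-d)/|K|}$. (If $|K|\le d$, return $0$.)
\end{enumerate}
The algorithm uses only linear algebra and convex quadratic programming.

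\section{Theoretical Guarantees}
The first result is non-asymptotic and holds at every signal-to-noise ratio.

\begin{theorem}\label{upper}
There are absolute constants $C_0,C$ with the following property. Assume (A1)--(A4), let $\max\{1,k(k/N)^{1/5}\}\le j\le N$, and suppose that
\begin{equation}\label{cond}
m+p\ \ge\ d+k+C_0\ell .
\end{equation}
Then, with probability at least $1-Ce^{-j}$, the output of Algorithm 1 satisfies
\begin{equation}\label{bound}
\|\hat x-x_0\|\le\sigma\Big(1+C\delta+C\sqrt{\ell/n}\Big)\frac{\sqrt d+C\sqrt\ell}{\sqrt{m+p-d-k}} .
\end{equation}
\end{theorem}

For optimality, let $\sigma>0$ and define the minimax error
\[
\mathcal R=\inf\Big\{\rho:\ \text{some estimator has }\PP(\|\hat x-x_0\|\le\rho)\ge\tfrac12\text{ for all }(x_0,P_0)\Big\}.
\]
Here $P_0$ obeys (A3)--(A4), and there is no limit on computation.

\begin{theorem}\label{sharp}
Fix $\gamma\in(0,1)$ and let $N\to\infty$ with $k=o(N)$.
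\begin{enumerate}
\item[(a)] If $k\le\min\{d,(1-\gamma)r\}$, $r^3/d\to\infty$ and $d/\log^2N\to\infty$, then
\[
\mathcal R=(1+o(1))\,\sigma\sqrt{\frac{d}{m+p-d-k}} .
\]
For a suitable $j$, Algorithm 1 attains this error with probability tending to one.
\item[(b)] If $0\le r\le(1-\gamma)k$ and $k^3/d\to\infty$, then $\mathcal R\ge c_\gamma\sigma k$ for large $N$, where $c_\gamma>0$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

Define $\mathcal R_{\rm out}$ in the same way for the model $y=Ax_0+z+\epsilon$, where $z$ is any fixed $k$-sparse vector supported on the last $p$ indices.

\begin{proposition}\label{outl}
If $k\to\infty$, $p/k\to\infty$ and $r/k$ stays between two positive constants, then eventually $\mathcal R_{\rm out}\ge(p/k)^{c}\,\sigma\sqrt{d/r}$. Here $c>0$ depends only on those two constants.
\end{proposition}

These results have the following consequences.
\begin{enumerate}
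\item For $j=k(k/N)^{1/5}\ge1$ and $k=o(N)$ we have $\ell=o(k)$, so \eqref{cond} reads $m+p\ge d+(1+o(1))k$. The factor $\log(p/k)$ has disappeared. Each known correspondence now counts towards the requirement, and $p$ may be smaller than $d$.

\item Suppose $r\le d$, $k\le(1-\gamma)r$ and \eqref{cond} holds. The first term of \eqref{old} alone is of order $\sigma d/r$, whereas all of \eqref{bound} is of order $\sigma\sqrt{d/r}$. When $\ell=o(\min\{d,n\})$, \eqref{bound} is asymptotic to the error of least squares on $N-k$ correctly paired rows. For $\sigma=0$ the recovery is exact.

\item For $d^{1/3}\ll k\ll d$, the threshold $N=d+k$ is sharp. At $N=d+(1+\gamma)k$ the minimax error is of order $\sigma\sqrt{d/k}$. At $N=d+(1-\gamma)k$ it is larger by a diverging factor, at least of order $\sqrt{k^3/d}$.

\item By Proposition \ref{outl}, no guarantee that is valid for arbitrary sparse outliers can match Theorem \ref{upper}, whatever the estimator.

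\item If $r=o(N)$ in Theorem \ref{sharp}(a), one may take $j=r(r/N)^{1/5}$. Then $k$ need not be known.
\end{enumerate}
Two limitations should be noted. Our proof uses the independence of $(x_0,P_0)$ from $(A,\epsilon)$, while outlier-based bounds allow data-dependent corruption. Also, if $d\ll\ell$, the bound of \cite{chinot} for Huber regression can be smaller than \eqref{bound}.

\section{Conclusion}
Screening by ridge residuals reduces the cost of a sparse permutation to one measurement per mismatch. In the regime of Theorem \ref{sharp}(a), no estimator does better, even in the leading constant. We have not optimized the absolute constants in Theorem \ref{upper}. The exact minimax constant for $N-d=O(d^{1/3})$ remains open.

\section*{Appendix}
The proofs use Lemmas \ref{facts}--\ref{info}, which are given after them. The letter $C$ denotes absolute constants that do not depend on $C_0$.

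The following conventions apply to the proof of Theorem \ref{upper} and to Lemmas \ref{screen} and \ref{fixed}. ``With high probability'' means with probability at least $1-Ce^{-j}$. By \eqref{cond}, $j/N\le1/C_0$, so a large $C_0$ makes $\delta$ and $1/L$ as small as needed. We also have
\[
j=\delta^6N,\qquad k\le\delta^5N .
\]
The algorithm is equivariant under rotations of $\R^d$. We therefore take $x_0=(s,0,\dots,0)^T$ with $s\ge0$ and write $A=[u,A']$. Then
\[
y=su+w,\qquad w=z_0+\epsilon,\qquad z_0=s(P_0-I)u,
\]
and $A'$ is independent of $(u,\epsilon)$. Note that $y\sim\mathcal N(0,(s^2+\sigma^2)I)$. By Lemma \ref{facts}(i), with high probability,
\begin{equation}\label{basic}
\frac{\|u\|}{\sqrt N},\ \frac{\hat s}{\sqrt{s^2+\sigma^2}}\in[\tfrac12,2],\qquad
\|u_S\|\le3\sqrt{\delta^5N},\qquad \|z_0\|\le2s\|u_S\| .
\end{equation}
The case $s=\sigma=0$ is trivial and is excluded.

\begin{proof}[Proof of Theorem \ref{upper}]
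On \eqref{basic}, the algorithm stops in Step 1 only if $s\le2\sigma/\delta^2$, and continues only if $s\ge\sigma/(4\delta^2)$. It suffices to prove \eqref{bound} for each of the two outputs under the corresponding deterministic condition on $s$.

\emph{Least squares, for $s\le2\sigma/\delta^2$.} Let $H$ project onto the column space $V$ of $A$. The error is $A^\dagger Hw$. By \eqref{basic}, $\|z_0\|^2\le C\sigma^2\delta N$. Conditioning on $u$, we get with high probability
\begin{align*}
\|w\|&\le\sqrt{\|z_0\|^2+N\sigma^2}+\sigma\sqrt{2j}\le(1+C\delta)\sigma\sqrt N,\\
|\langle w,u\rangle|/\|u\|&\le\|z_0\|\|u_S\|/\|u\|+\sigma\sqrt{2j}\le C\sigma\sqrt j .
\end{align*}
Given $(u,\epsilon)$, the space $V\cap u^\perp$ is a uniformly random $(d-1)$-dimensional subspace of $u^\perp$. Hence, with high probability, the projection of $w$ onto it has norm at most $\|w\|(\sqrt d+\sqrt{2j})/(\sqrt{N-2}-\sqrt{2j})$. Thus
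\[
\|Hw\|\le(1+C\delta)\sigma(\sqrt d+C\sqrt j).
\]
Since $Hw$ is a function of $(V,u,\epsilon)$ and $r\ge n$, Lemma \ref{dec} with $t=j$ gives \eqref{bound}.

\emph{Steps 2 and 3, for $s\ge\sigma/(4\delta^2)$.} By Lemma \ref{screen}, with high probability $D$ lies in the deterministic family
\[
\mathcal D=\{D'\subseteq\{m+1,\dots,N\}:\ |D'\triangle S|\le27jL\}.
\]
Its size is at most $(eN/(27jL))^{27jL}\le e^{27\ell}$. The complement $K$ of any member satisfies $L|K\cap S|\le27\ell$ and $|K|-d\ge n-27\ell$.

Apply Lemma \ref{fixed} with $t=28\ell$ to each such $K$. By a union bound, its conclusion holds for all of them with probability at least $1-Ce^{-\ell}$. In particular it holds for the set chosen by the algorithm. Since $(n-27\ell)^{-1/2}\le(1+C\ell/n)n^{-1/2}$, this proves \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In (a), put $h=\min\{d,r\}$. The hypotheses give $k\le h$, $n\ge\gamma r$ and $h/\log^2N\to\infty$. Take $j=\max\{j_0,k(k/N)^{1/5}\}$, where $j_0\to\infty$ and $j_0\log^2N=o(h)$. Then $\ell=o(h)$ and $\delta\to0$, so Theorem \ref{upper} gives the upper bound.

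For the lower bounds, rescale so that $\sigma=1$. Put $q=r+k$ and $\mu=q^2/(N\Omega)$, where $\Omega\to\infty$ is chosen below. In both parts $q\to\infty$ and, eventually, $k\le d$.

Fix a set $S$ of $k$ unverified indices. Draw $x_0\sim\mathcal N(0,I/\mu)$ and, independently, a uniform permutation of $S$. It suffices to show that the success probability under this prior is below $1/2$. Given $\mathcal F=(A,y_{S^c})$, the vector $x_0$ is Gaussian with some mean $\bar x$ and covariance
\[
\Sigma=(W+\mu I)^{-1},\qquad W=A_{S^c}^TA_{S^c}.
\]
We show that $y_S$ adds little to $\mathcal F$. If $k=0$, skip Steps 1 and 2, set $J=0$, let $\mathcal G$ be the whole space, and use only the splitting \eqref{split}.

\emph{Step 1: the conditional covariance on $S$ is large.} Define $M$ by \eqref{ridge} with the present $\mu$. Deleting $k$ columns of $A$, to obtain $\tilde A$, can only increase $M$. Hence $\tr M\le q+\mu\tr(\tilde A^T\tilde A)^{-1}$. The last term has mean at most $\mu d/(q-1)=o(q)$, so $\tr M\le2q$ with probability tending to one.

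By orthogonal invariance, the principal submatrix $M_{SS}$ has the law of $U^T\Lambda U$. Here $\Lambda\preceq I$ holds the eigenvalues of $M$, and $U=Z(Z^TZ)^{-1/2}$ for an independent standard Gaussian $N\times k$ matrix $Z$. By Lemma \ref{facts}(iii), with probability tending to one,
\[
\|\Lambda^{1/2}U\|\le\frac{\sqrt{2q}+\sqrt k+\sqrt q}{\sqrt N/2}\le7\sqrt{q/N}=:1/\kappa .
\]
Given $A$, the covariance of $Ax_0+\epsilon$ is $M^{-1}$. The conditional covariance of its $S$-block given the other coordinates is therefore $(M_{SS})^{-1}=I+A_S\Sigma A_S^T$. So the $\mathcal F$-measurable event
\[
\mathcal G=\{I+A_S\Sigma A_S^T\succeq\kappa^2I\}
\]
has probability tending to one.

\emph{Step 2: an information bound.} Fix $\eta\in(0,1/5)$. Given $\mathcal F$, split $x_0$ into independent parts:
\begin{equation}\label{split}
x_0=\bar x+\xi+\zeta,\qquad \xi\sim\mathcal N(0,(1-\eta^2)\Sigma),\quad\zeta\sim\mathcal N(0,\eta^2\Sigma).
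\end{equation}
Let $J$ be the mutual information of $\xi$ and $y_S$ under this conditional law. We can write $y_S=P(A_Sx_0+\epsilon')$, where $P$ is the uniform permutation and $\epsilon'$ is standard Gaussian and independent of $(\mathcal F,\xi,\zeta,P)$.

On $\mathcal G$, the vector $A_S\zeta+\epsilon'$ has covariance at least $\eta^2\kappa^2I$. Hence $(\xi,y_S/(\eta\kappa))$ has the conditional law of $(\xi,P(b+g))$, where $g$ is standard Gaussian and $(\xi,b)$, $g$, $P$ are independent. Moreover,
\[
\E[\|b\|^2\mid\mathcal F]\le\frac{\E[\|y_S\|^2\mid\mathcal F]}{\eta^2\kappa^2},\qquad \E\|y_S\|^2=k(1+d/\mu).
\]
Data processing, Lemma \ref{info} and Jensen's inequality now give
\begin{equation}\label{J}
\E[J1_{\mathcal G}]\le C_\eta\,k^{3/5}(1+d\Omega/q)^{1/5}.
\end{equation}

\emph{Step 3: from information to error.} Let $\nu=(\tr\Sigma)^2/\tr\Sigma^2$. By Anderson's inequality and Lemma \ref{facts}(ii), any fixed ball of radius $(1-2\eta)\sqrt{\tr\Sigma}$ contains $\xi$ with conditional probability at most $e^{-\eta^2\nu}$.

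We use Fano's inequality in the following form. An event with probability at most $e^{-a}$ under the product of the laws of $\xi$ and $y_S$ has probability at most $(J+\log2)/a$ under their joint law. Apply it to the ball centred at $\hat x-\bar x$. By Chebyshev's inequality, $\|\zeta\|>2\eta\sqrt{\tr\Sigma}$ has conditional probability at most $2/(9\nu)$. So every estimator satisfies
\begin{equation}\label{fano}
\PP\Big(\|\hat x-x_0\|\le(1-4\eta)\sqrt{\tr\Sigma}\ \Big|\ \mathcal F\Big)\le\frac{J+1}{\eta^2\nu}.
\end{equation}

\emph{Part (a).} By Lemma \ref{facts}(iv), each diagonal entry of $nW^{-1}$ has the law of $n/\chi^2_{n+1}$, which tends to $1$ in $L^1$. Thus $\tr W^{-1}=(1+o_P(1))d/n$. The same lemma gives $\tr W^{-2}=O_P(dN/n^3)$. We have $W^{-1}-\mu W^{-2}\preceq\Sigma\preceq W^{-1}$, all these matrices commute, and $q\le2n/\gamma$. Therefore
\[
\tr\Sigma=(1+o_P(1))\,d/n,\qquad 1/\nu=O_P\big(N/(dn)\big)=O_P(1/h).
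\]
The hypotheses imply $d/q=o(h^2)$, so we can let $\Omega\to\infty$ with $1+d\Omega/q=o(h^2)$. Since $k\le h$, \eqref{J} gives $J=o_P(h)$. The right side of \eqref{fano} then tends to zero in probability. Hence $\mathcal R\ge(1-5\eta)\sqrt{d/n}$ eventually, and $\eta$ is arbitrary.

\emph{Part (b).} Take $\eta=1/8$ and $\Omega=ak^3/d$ for a small constant $a>0$. Since $k\le q\le2k$, we have $1/\mu\ge ak/4$. The kernel of $W$ has dimension at least $k-r\ge\gamma k$, and on it $\Sigma$ takes its largest eigenvalue $1/\mu$. Hence
\[
\tr\Sigma\ge a\gamma k^2/4,\qquad \nu\ge\tr\Sigma/\|\Sigma\|\ge\gamma k .
\]
By \eqref{J} and \eqref{fano}, the probability that $\|\hat x-x_0\|\le\sqrt{a\gamma}\,k/4$ is at most $Ca^{1/5}/\gamma+o(1)$. This is below $1/2$ for small $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{outl}]
We adapt the channel-capacity argument for sparse recovery; see, for example, \cite{pw}. Let $\sigma=1$. For any $R>0$, the Gilbert--Varshamov bound gives a set $\mathcal Z$ of admissible outlier vectors of norm $R$, with pairwise distances at least $R/2$ and $h:=\log|\mathcal Z|\asymp k\log(p/k)$. Note that $h/r\to\infty$, $h=o(N)$ and $d/N\to1$. Choose $R^2=N\beta$ with $\beta=e^{h/(4r)}-1$.

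Draw $z$ uniformly from $\mathcal Z$ and $x_0\sim\mathcal N(0,I/\mu)$. Given $(A,z)$, we have $y\sim\mathcal N(z,M^{-1})$. In its Kullback--Leibler divergence from $\mathcal N(0,M^{-1}+\beta I)$, the mean and trace terms cancel in expectation, by orthogonal invariance of $M$. So the mutual information of $z$ and $(A,y)$ is at most $\frac12\E\log\det(I+\beta M)$. As $\mu\to0$ this tends to $\frac r2\log(1+\beta)=h/8$. By Fano's inequality, for small $\mu$ no rule identifies $z$ with probability above $1/4$.

Let $H$ project onto the column space of $A$. For fixed $v$, the polar decomposition of $A$ and Lemma \ref{facts}(iv) give $\|A^\dagger v\|=\|Hv\|/\chi$ with $\chi^2\sim\chi^2_{r+1}$. With probability at least $1-Ce^{-3h}$, we have $\|Hv\|\ge\|v\|/2$ and $\chi\le3\sqrt h$. By a union bound, the points $A^\dagger z$, $z\in\mathcal Z$, are $R/(12\sqrt h)$-separated with probability tending to one.

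Also, $\|A^\dagger\epsilon\|=O_P(\sqrt{d/r})=o_P(R/\sqrt h)$. Suppose an estimator had error at most $R/(30\sqrt h)$ with probability at least $1/2$. Rounding $A^\dagger y-\hat x$ to the nearest of these points would then identify $z$ with probability at least $1/2-o(1)$, a contradiction. Thus
\[
\mathcal R_{\rm out}\ge\frac1{30}\sqrt{\frac Nr}\,\sqrt{\frac{e^{h/(4r)}-1}{h/r}},
\]
and $h/r\asymp\log(p/k)$ completes the proof.
\end{proof}

\begin{lemma}[Standard facts; see \cite{lm,gordon,hmt,vr}]\label{facts}
Let $g\in\R^q$, $g'\in\R^{q'}$ and $G\in\R^{q\times q'}$ be standard Gaussian, let $\Gamma\succeq0$, and let $t>0$. Each one-sided inequality below that involves $t$ holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] For $1$-Lipschitz $f$, $-\sqrt{2t}\le f(g)-\E f(g)\le\sqrt{2t}$. Also $\sqrt{q-1}\le\E\|g\|\le\sqrt q$.
\item[(ii)] $-2\sqrt{t\tr\Gamma^2}\le g^T\Gamma g-\tr\Gamma\le2\sqrt{t\tr\Gamma^2}+2t\|\Gamma\|$.
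\item[(iii)] $\|\Gamma^{1/2}G\|\le\sqrt{\tr\Gamma}+\|\Gamma\|^{1/2}(\sqrt{q'}+\sqrt{2t})$. For a set $\mathcal C$ of unit vectors,
\[
\inf_{v\in\mathcal C}\|Gv\|\ge\sqrt{q-1}-\E\sup_{v\in\mathcal C}\langle g',v\rangle-\sqrt{2t}.
\]
\item[(iv)] Let $W=G^TG$ and $a=q-q'>3$. Then $W$ is independent of $GW^{-1/2}$, and $1/(v^TW^{-1}v)\sim\chi^2_{a+1}$ for each unit $v$. Moreover,
\[
\E\tr W^{-1}=\frac{q'}{a-1},\qquad\E\tr W^{-2}=\frac{q'(q-1)}{a(a-1)(a-3)}.
\]
\item[(v)] A sum of independent indicators with total mean $b$ is at most $2b+t$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Screening]\label{screen}
Under the hypotheses of Theorem \ref{upper}, if $s\ge\sigma/(4\delta^2)$, then with high probability the set $D$ defined in Step 2 satisfies $|D\triangle S|\le27jL$.
\end{lemma}
\begin{proof}
Let $M'=\mu(A'A'^T+\mu I)^{-1}$ and $T=\tr M'$. The matrix $M'$ is orthogonally invariant, is independent of $(u,\epsilon)$, and satisfies $0\preceq M'\preceq I$.

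Adding a positive rank-one term to a matrix $B\succeq0$ lowers $\mu\tr(B+\mu I)^{-1}$ by an amount in $[0,1]$. In particular, $T-1\le\tr M\le T$.

\emph{Step 1: $T$ is large, however small $r$ is.} Let $a_i^T$ be the $i$th row of $A'$ and let $B_i=\sum_{l\ne i}a_la_l^T$. The usual leave-one-out identity and a count of zero eigenvalues give
\[
M'_{ii}=\frac1{1+a_i^T(B_i+\mu I)^{-1}a_i},\qquad T=r+1+\mu\tr(A'^TA'+\mu I)^{-1}.
\]
The second identity shows that $\mu\tr(B_i+\mu I)^{-1}\le T$. Jensen's inequality in the first then gives $\E T\ge N/(1+\E T/\mu)$. Since $\mu\le N$, this forces $\E T\ge\sqrt{\mu N}/2=\delta^2N/2$.

Replacing a row changes $T$ by at most $1$. By McDiarmid's inequality, with high probability,
\begin{equation}\label{T}
T\ge\E T-\sqrt{Nj}\ge\delta^2N/2-\delta^3N\ge\delta^2N/4 .
\end{equation}

\emph{Step 2: the action of $M'$ on a fixed vector $v\neq0$.} Put $\hat v=v/\|v\|$. Given the eigenvalues $\Lambda$ of $M'$, the number $\hat v^TM'\hat v$ has the law of $g^T\Lambda g/\|g\|^2$. We have $\tr\Lambda^2\le T$, and $j/T\le4\delta^4$ on \eqref{T}. So Lemma \ref{facts}(ii) gives, with high probability,
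\begin{equation}\label{quad}
T/(2N)\le\hat v^TM'\hat v\le2T/N .
\end{equation}
The component of $M'v$ orthogonal to $v$ then has norm at most $(v^TM'v)^{1/2}\le\|v\|\sqrt{2T/N}$. Its law is invariant under rotations that fix $v$. On an enlarged probability space it is therefore a nonnegative multiple of $g_v-\langle g_v,\hat v\rangle\hat v$, where $g_v\sim\mathcal N(0,I_N)$.

With high probability this last vector has norm at least $\sqrt N/2$, and $|\langle g_v,\hat v\rangle|\le\sqrt{2j}$. Consequently,
\begin{equation}\label{action}
\frac NTM'v=a_vv+b_vg_v,\qquad\frac14\le a_v\le3,\qquad0\le b_v\le\frac{C\|v\|}{\delta\sqrt N}.
\end{equation}
The range of $a_v$ follows because it differs from $(N/T)\hat v^TM'\hat v$ by at most $b_v\sqrt{2j}/\|v\|\le C\delta^2$.

\emph{Step 3: the residual.} Condition on $(u,\epsilon)$ and apply Step 2 to $v=u$ and $v=w$. If $w=0$, take $a_w=1$ and $b_w=0$. The Sherman--Morrison formula gives
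\[
My=M'w+\beta M'u,\qquad\beta=\frac{s\mu-u^TM'w}{\mu+u^TM'u}.
\]
By \eqref{basic} and $\sigma\le4s\delta^2$, we have $\|w\|\le Cs\delta^2\sqrt N$ with high probability. The Cauchy--Schwarz inequality, \eqref{T} and \eqref{quad} yield
\[
|\beta|\le\frac{s\mu}{u^TM'u}+\Big(\frac{w^TM'w}{u^TM'u}\Big)^{1/2}\le\frac{Cs\mu}T+\frac{2\|w\|}{\|u\|}\le Cs\delta^2 .
\]
Write $\epsilon=\sigma g_0$ and put $a=a_wT/\tr M\ge1/4$. By \eqref{action}, for every $i$,
\begin{equation}\label{res}
|\psi_i-az_{0,i}|\le Cs\delta\big(|g_{0,i}|+|u_i|+|g_{u,i}|+|g_{w,i}|\big).
\end{equation}

\emph{Step 4: counting errors.} Each of the four vectors on the right of \eqref{res} is standard Gaussian; their joint law is not needed. A standard Gaussian exceeds $\sqrt{2L}$ in modulus with probability at most $e^{-L}=j/(eN)$. By Lemma \ref{facts}(v), with high probability there is a set $E$ of at most $8j$ indices outside which
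\[
|\psi_i-az_{0,i}|\le Cs\delta\sqrt L\le s\delta L/2 .
\]
Since $s/2\le\hat s\le3s$, we get $D\setminus S\subseteq E$. Likewise, each $i\in S\setminus(D\cup E)$ satisfies $|u_{\pi(i)}-u_i|\le14\delta L$, where $\pi$ is the permutation defined by $(P_0u)_i=u_{\pi(i)}$.

For each $i\in S$, this last event has probability at most $8\delta L$. Colouring the edges of the cycles of $\pi$ splits $S$ into three classes, within each of which the pairs $\{i,\pi(i)\}$ are disjoint. The events in one class are thus independent. By Lemma \ref{facts}(v), with high probability at most $16k\delta L+3j\le19jL$ of them occur in total. Adding $|E|$ proves the lemma.
\end{proof}

The next lemma replaces the factor $1/(\sqrt N-\sqrt d)$ in \eqref{old} by about $1/\sqrt{N-d}$.

\begin{lemma}\label{dec}
Let $X$ be a standard Gaussian $(d+n')\times d$ matrix with first column $u$ and column space $V$, and let $\zeta$ be independent of $X$. Let $v\in V$ be a measurable function of $(V,u,\zeta)$. If $1\le t\le n'/8$, then with probability at least $1-Ce^{-t}$,
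\[
\|X^\dagger v\|\le\big(1+C\sqrt{t/n'}\big)\|v\|/\sqrt{n'} .
\]
\end{lemma}
\begin{proof}
Put $\hat u=u/\|u\|$. Split the last $d-1$ columns of $X$ along $u$ and $u^\perp$, and take the polar decomposition of the second part. These columns become $\hat uf^T+QW^{1/2}$. Here $f\sim\mathcal N(0,I_{d-1})$, the matrix $Q$ has orthonormal columns in $u^\perp$, and $W$ is Wishart with $d+n'-1$ degrees of freedom. The three objects $f$, $W$ and $(u,Q,\zeta)$ are independent.

The space $V$ is spanned by $u$ and $Q$. So $v=\alpha\hat u+Q\phi$, where $(\alpha,\phi)$ is a function of $(u,Q,\zeta)$. Then
\[
X^\dagger v=\big((\alpha-f^Tb)/\|u\|,\ b\big),\qquad b=W^{-1/2}\phi .
\]
By Lemma \ref{facts}(iv), $\|b\|=\|\phi\|/\chi$ with $\chi^2\sim\chi^2_{n'+1}$. With probability at least $1-Ce^{-t}$, both $\chi$ and $\|u\|$ are at least $\sqrt{n'}-\sqrt{2t}$, and $|f^Tb|\le\sqrt{2t}\|b\|$. On this event
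\[
\|X^\dagger v\|\le\Big(1+\frac{\sqrt{2t}}{\|u\|}\Big)\frac{\|v\|}{\min\{\chi,\|u\|\}},
\]
which gives the claim. For $d=1$ the terms involving $b$ are absent.
\end{proof}

\begin{lemma}[A fixed set of rows]\label{fixed}
Let $K\supseteq\{1,\dots,m\}$ be deterministic, let $n'=|K|-d$, and let $t\ge\max\{j,L|K\cap S|\}$. Suppose $n'/t$ exceeds a large absolute constant. Then, with probability at least $1-Ce^{-t}$, Step 3 run on $K$ gives
\[
\|\hat x-x_0\|\le\sigma\big(1+C\sqrt{t/n'}\big)\frac{\sqrt d+C\sqrt t}{\sqrt{n'}} .
\]
\end{lemma}
\begin{proof}
We use the projection step of \cite{sbd}, followed by a standard Lasso argument (cf.\ \cite{blt}). Let $H$ project onto the column space $V$ of $A_K$. Put $H^\perp=I-H$ and $\rho=\sqrt{n'/|K|}$, so that $\lambda=8\sigma\rho\sqrt{2L}$.

Minimizing over $x$ first shows that $\hat z$ minimizes $\|H^\perp(y_K-z)\|^2+\lambda\|z\|_1$ over the feasible $z$. With $v=\hat z-z_{0,K}$,
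\begin{equation}\label{err}
\hat x-x_0=A_K^\dagger H(\epsilon_K-v).
\end{equation}

For $g\in\R^K$, let $F(g)^2=\sum_i(|g_i|-\sqrt{2L})_+^2$. Then, for every $v'$,
\begin{equation}\label{soft}
\langle g,v'\rangle\le\sqrt{2L}\|v'\|_1+F(g)\|v'\| .
\end{equation}
The function $F$ is $1$-Lipschitz, and $\E F(g)^2\le Ne^{-L}\le t$ for standard Gaussian $g$.

Suppose $\sigma>0$. The vector $H^\perp\epsilon_K$ is rotation invariant, so it can be written as $\|H^\perp\epsilon_K\|g/\|g\|$ with $g$ standard Gaussian. With probability at least $1-Ce^{-t}$, we have $\|H^\perp\epsilon_K\|/\|g\|\le2\sigma\rho$ and $F(g)\le3\sqrt t$. Comparing $\hat z$ with the feasible point $z_{0,K}$ gives
\[
\|H^\perp v\|^2\le2\langle H^\perp\epsilon_K,v\rangle+\lambda\big(2\sqrt{|K\cap S|}\,\|v\|-\|v\|_1\big).
\]
By \eqref{soft}, it follows that
\begin{equation}\label{lasso}
\|H^\perp v\|^2+4\sigma\rho\sqrt{2L}\|v\|_1\le36\sigma\rho\sqrt t\,\|v\| .
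\end{equation}
So $v$ lies in the cone $\{v':\sqrt{2L}\|v'\|_1\le9\sqrt t\|v'\|\}$. By \eqref{soft}, the unit vectors of this cone have Gaussian width at most $10\sqrt t$.

The matrix $H^\perp$ has the law of $G^T(GG^T)^{-1}G$, for a standard Gaussian $n'\times|K|$ matrix $G$. In that representation $\|H^\perp v'\|\ge\|Gv'\|/\|G\|$. Lemma \ref{facts}(iii) therefore gives $\|H^\perp v'\|\ge\rho\|v'\|/6$ on the whole cone, with probability at least $1-2e^{-t}$. Now \eqref{lasso} yields
\[
\|v\|\le C\sigma\sqrt t/\rho\le C\sigma\sqrt t\,\big(1+\sqrt{d/n'}\big).
\]
If $\sigma=0$, then $H^\perp v=0$ and $\|v\|_1\le2\sqrt{|K\cap S|}\|v\|$. Thus $v$ lies in the same cone, and $v=0$.

Finally, $\|H\epsilon_K\|\le\sigma(\sqrt d+\sqrt{2t})$ with probability at least $1-e^{-t}$. The vector $H(\epsilon_K-v)$ is a function of $V$, $u_K$ and $\zeta=(u_{K^c},\epsilon)$, and $\zeta$ is independent of $A_K$. Applying Lemma \ref{dec} to \eqref{err} completes the proof.
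\end{proof}

The last lemma is a covering bound in the manner of Yang and Barron \cite{yb}. Related bounds for finite alphabets appear in the study of noisy permutation channels \cite{tp}.

\begin{lemma}\label{info}
Let $b\in\R^k$, $g\sim\mathcal N(0,I_k)$ and a uniform permutation matrix $P$ be independent, and put $v^2=1+\E\|b\|^2/k$. The mutual information of $b$ and $Y=P(b+g)$ is at most $Ck^{3/5}v^{2/5}$.
\end{lemma}
\begin{proof}
Round each $b_i$ towards zero to a multiple of $\Delta>0$, and call the resulting vector $\tilde b$. For $l\in\mathbb Z$, let $h_l$ count the entries of $\tilde b$ equal to $l\Delta$.

Given $b$, the law of $P(\tilde b+g)$ depends only on the histogram $h$. The divergence of the conditional law of $Y$ from it is at most $\|b-\tilde b\|^2/2\le k\Delta^2/2$. So the mutual information is at most $k\Delta^2/2$ plus the entropy of $h$.

A nonnegative integer variable with mean $x$ has entropy at most $\log(1+x)+x\log(1+1/x)\le2\sqrt x$. Put $R=v/\Delta$. Then $\sum_l\E h_l=k$ and $\sum_ll^2\E h_l\le kR^2$. Hence the entropy of $h$ is at most
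\[
2\sum_l\sqrt{\E h_l}\le2\Big(\sum_l\Big(1+\frac{l^2}{R^2}\Big)\E h_l\Big)^{1/2}\Big(\sum_l\frac1{1+l^2/R^2}\Big)^{1/2}\le2\sqrt{2k(1+\pi R)} .
\]
Taking $\Delta=(v/k)^{1/5}$, for which $R\ge1$, proves the lemma.
\end{proof}

\end{document}
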